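# On the Best Potential for Reward Shaping: The Optimal Value Function Costs Q-Learning a Factor of the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal value function $V^*$ is commonly treated as the ideal potential for Potential-Based Reward Shaping (PBRS). We show that, for Q-learning, it is not. Let $H$ be the effective horizon, and let a designer who knows the task choose any step sizes and any potential within distance $\delta$ of $V^*$. We determine, up to universal constants, how many samples per state-action pair synchronous Q-learning then needs to return an $\epsilon$-optimal policy. For fixed problem size and confidence, the answer is

$$\Theta\left(\frac{H^3}{\epsilon(\delta+\epsilon/H)}+\frac{H^3}{\epsilon^2}\right).$$

Thus $V^*$ needs $H^4/\epsilon^2$ samples under every schedule. The less accurate potential $V^*+\lambda (V^*)^2$, for a suitable $\lambda$, needs only $H^3/\epsilon^2$, and no potential does better. We also find, up to a logarithmic factor, how fine an abstraction must be to guarantee this saving.

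## 1 Introduction

PBRS is a standard way of turning prior knowledge into saved samples in Reinforcement Learning (RL). Since Ng et al. [10], the usual advice has been to choose a potential close to $V^*$.

Canonaco et al. [2] look for a theoretical basis for this advice. They prove a bound for Value Iteration (VI) that improves with the accuracy of the potential, and argue informally that Q-learning should gain sample efficiency in the same way. They then approximate $V^*$ through abstractions. This leaves open how many samples a potential can save, and whether $V^*$ is the function to approximate.

We settle both questions for synchronous tabular Q-learning. Our contributions are:

- A characterization, tight up to constants in every parameter, of the sample complexity attainable by potentials of a given accuracy. Over a range of accuracies spanning a factor of $H$, halving the permitted error doubles the order of the sample complexity.
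- An explicit potential, a quadratic function of $V^*$, with which unmodified Q-learning attains the minimax rate.
- A three-state task on which every potential within $O(\epsilon/H)$ of $V^*$ misses that rate by a factor of $H$, under every step-size schedule.
- A threshold for abstractions. The saving survives whenever merged states differ in value by at most $\epsilon/(32H)$. It can disappear when they differ by a logarithmic factor more.

## 2 Background

### 2.1 The Reinforcement Learning Problem

We consider Markov Decision Processes (MDPs) with at most $S$ states, at most $A$ actions per state, rewards $r(s,a)\in[0,1]$ and discount factor $\gamma$. We write $H=1/(1-\gamma)$. A policy $\pi$ is $\epsilon$-optimal if $V^\pi\ge V^*-\epsilon$ in every state, and $p$ is the permitted failure probability. Throughout,

$$S\ge3,\qquad A\ge2,\qquad \tfrac12\le\gamma<1,\qquad 0<\epsilon\le H/1000,\qquad 0<p\le 1/25 .$$

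### 2.2 Q-Learning with Potential-Based Reward Shaping

A potential $\phi$ defines the reshaped reward $r'=r(s,a)+\gamma\phi(s')-\phi(s)$. By telescoping, the reshaped value of a policy is $V^\pi-\phi$ [10]. Q-learning starts from $Q'=0$ and processes a transition by

$$Q'(s,a)\leftarrow Q'(s,a)+\eta\Big(r'+\gamma\max_{a'}Q'(s',a')-Q'(s,a)\Big).$$

In the *synchronous* version, iteration $t=1,\dots,T$ updates all pairs at once. It uses one fresh, independent sample per pair and a step size $\eta_t\in(0,1]$ fixed in advance. The output is the final greedy policy, with ties broken uniformly and independently.

The table $Q=Q'+\phi$ follows unshaped Q-learning started from $Q_0(s,a)=\phi(s)$ [15]. In a synchronous run, adding a constant to $\phi$ or to all rewards shifts all entries of $Q$ equally and leaves the output unchanged. We therefore describe our hard instances with *centred* rewards in $[-1/2,1/2]$.

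## 3 The Cost of Accuracy

Let $T^*(\delta)$ be the least $T$ with the following property. For every MDP, there are a potential with $\|\phi-V^*\|_\infty\le\delta$ and a schedule $\eta_1,\dots,\eta_T$ for which synchronous Q-learning returns an $\epsilon$-optimal policy with probability at least $1-p$. Both the potential and the schedule may depend on the MDP.

**Theorem 1 (Accuracy–Sample Trade-Off).** *For every $\delta\in[0,\infty]$, with universal implied constants,*

$$T^*(\delta)=\Theta\left(\frac{H^3\log(S/p)}{\epsilon\,(\delta+\epsilon/H)}+\frac{H^3\log(SA/p)}{\epsilon^2}\right).$$

Section 4 proves the upper bound and Section 5 the lower bound. For fixed $S$, $A$ and $p$, there are three regimes.

| Permitted distance from $V^*$ | Samples per pair |
|---|---|
| $\delta\le\epsilon/H$ | $\Theta(H^4/\epsilon^2)$ |
| $\epsilon/H\le\delta\le\epsilon$ | $\Theta(H^3/(\epsilon\delta))$ |
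| $\delta\ge\epsilon$ | $\Theta(H^3/\epsilon^2)$ |

To see why, suppose the optimal action is a gamble and the alternative is to wait in place at a cost of $\epsilon/H$ per step. With $\phi=V^*$, the gamble's reshaped reward has mean zero and standard deviation of order $H$. Telling the two actions apart takes about $H^4/\epsilon^2$ samples.

A convex function of $V^*$ gives each action a bonus proportional to its variance, so a good but noisy action earns a larger margin. The bonus comes from a potential, so it telescopes and its total along any trajectory stays small.

## 4 The Benefit of Curvature

We work with a general estimate $U$ of $V^*$, taking values in $[0,H]$, so as to cover abstractions later. Put

$$\nu=\frac{\epsilon}{32H},\qquad \Lambda=\frac{\nu}{H}.$$

For a pair $(s,a)$ with random successor $s'$, define

$$X=r(s,a)+\gamma U(s')-U(s),\qquad m(s,a)=\mathbb E X,\qquad v(s,a)=\mathbb E X^2 .$$

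Note that $|X|\le H$.

**Lemma 1 (Curvature Rewards Variance).** *The reshaped reward of the potential $U+\lambda U^2$ equals*

$$(1+2\lambda U(s))X+\lambda X^2+\lambda\xi,\qquad\text{where }-2H\le\xi\le H .$$

*Proof.* Squaring $r+\gamma U(s')=U(s)+X$ gives $\gamma U(s')^2-U(s)^2=2U(s)X+X^2+\xi$, with

$$\xi=\gamma(1-\gamma)U(s')^2-2\gamma rU(s')-r^2 .$$

The first term lies in $[0,H]$. The two subtracted terms are nonnegative and total at most $2\gamma H+1\le2H$. ∎

**Theorem 2 (Q-Learning with a Curved Potential).** *Let $0\le\lambda\le\Lambda$, and suppose every state $s$ has an action $a_s$ with*

$$m(s,a_s)\ge-\tfrac{\lambda}{4}v(s,a_s)-\nu. \tag{1}$$

*Let*

$$\bar T\ge T\ge\frac{4\log(2S/p)}{\nu(\lambda+\nu/H^2)}+\frac{4H\log(2SA/p)}{\nu^2}. \tag{2}$$

*Run Q-learning with $\phi=U+\lambda U^2-\epsilon/4$ and a constant step size $0<\eta\le\nu/(8H\bar T)$. The updates may be synchronous or in any adaptively chosen order. With probability at least $1-p$, whenever every pair has received between $T$ and $\bar T$ updates, every greedy policy satisfies $V^\pi\ge U-\epsilon$.*

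The proof is in Appendix A.1. The theorem allows samples collected along trajectories, provided that they cover all pairs.

*Proof of the upper bound in Theorem 1.* Take $U=V^*$, so that optimal actions have $m=0$ and (1) holds. Take $\lambda=\min\{\delta/H^2,\Lambda\}$ and $\bar T=T$. In a synchronous run we may drop the constant $-\epsilon/4$, which leaves a potential within $\lambda H^2\le\delta$ of $V^*$.

If $\lambda=\delta/H^2$, the two terms in (2) have the orders of the two terms in Theorem 1. If $\lambda=\Lambda$, the first term in (2) is at most the second. ∎

The step size in Theorem 2 is so small that bootstrapping plays almost no role. The next section shows that, in the worst case, no other schedule gains more than a constant factor.

## 5 Lower Bound Analysis

We first treat accurate potentials, then arbitrary ones, and finally finite-horizon planning. Put

$$\Delta=\frac{4\epsilon}{H},\qquad f(y)=\max\left\{\frac{e^{-y}}{144},\ \frac{(1-y)_+^2}{6}\right\}.$$

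The function $f$ is decreasing, and $f(1/4)=3/32$. We use the following elementary estimate, proved in Appendix A.2.

**Lemma 2 (Weighted Signs).** *Let $c\ne0$ be a real vector with at most $n$ nonzero entries, and let $\sigma_j$ be independent uniform signs. For $0\le\beta\le1/2$,*

$$\Pr\Big\{\sum_jc_j\sigma_j>\beta\|c\|_1\Big\}\ge f(n\beta^2).$$

### 5.1 Accurate Potentials

For $q\in[2/H,1]$, the MDP $\mathcal M_q$ has three states.

- States $u$ and $d$ are absorbing. Each has one action, with reward $1/2$ and $-1/2$ respectively.
- State $x$ has two actions, both with reward $-\Delta$. The action *wait* stays at $x$. The action *gamble* moves to each of $u$ and $d$ with probability $q/2$, and otherwise stays at $x$.

We have $V^*(u)=-V^*(d)=H/2$ and $V^*(x)=-\Delta/(1-\gamma+\gamma q)\ge-\Delta/q$. Waiting forever has value $-H\Delta$, so it loses at least $H\Delta/2=2\epsilon$.

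Define the *Jensen gap* of a potential by

$$\kappa(\phi)=\tfrac12\big(\phi(u)+\phi(d)\big)-\phi(x).$$

In particular, $\kappa(V^*)\le\Delta/q$.

**Theorem 3 (Curvature Is Necessary).** *Suppose that $\phi(u)-\phi(d)\ge H/2$ and $\kappa(\phi)\le K$, where $K\ge0$ and*

$$\beta:=\frac{24(K+8\Delta/q)}{H}\le\frac12 .$$

*Under every schedule of length $T$, synchronous Q-learning on $\mathcal M_q$ returns* wait *with probability at least $\frac12f(4qT\beta^2)$.*

The proof is in Appendix A.3. With $q=1$, the theorem shows that $V^*$ needs $\Omega(H^4/\epsilon^2)$ samples. Shifting $V^*$, or rescaling it by a factor in $[1/2,2]$, does not change this. Smaller values of $q$ defeat potentials with more curvature.

To obtain the dependence on $S$, we use $S-2$ copies of $x$ that share $u$ and $d$. The entries at $u$ and $d$ evolve deterministically, so the copies are independent. Suppose each copy errs with probability at least $e_0$, while the algorithm succeeds with probability at least $1-p$. Then $(1-e_0)^{S-2}\ge1-p$. Since $-\log(1-p)\le 2p$ and $S-2\ge S/3$,

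$$e_0\le\min\{p,\ 6p/S\}. \tag{3}$$

### 5.2 Arbitrary Potentials

**Proposition 1 (A Limit for All Potentials).** *There is an MDP on which, for every potential and schedule, success with probability $1-p$ requires $T=\Omega(H^3\epsilon^{-2}\log(SA/p))$.*

*Proof.* We adapt the standard self-loop instance [1]. Keep $u$ and $d$, and take $S-2$ copies of a state with $A$ actions of reward zero. Every action leaves the state with probability $1/H$. On leaving, one distinguished action reaches $u$ with probability $(1+\theta)/2$ and $d$ otherwise, where $\theta=12\epsilon/H$. The other actions reach $u$ and $d$ with equal probability.

Always playing the distinguished action has value $\gamma\theta H/(2+2\gamma)\ge2\epsilon$. Always playing any other action has value zero.

Fix the potential, the schedule and one copy, and let $F$ be the event that the distinguished action is returned there. Let $P$ be the law of the run at this copy. Let $P_0$ be its law when $\theta$ is replaced by zero and the potential and schedule are kept. A potential initializes all actions of a state equally, so $P_0(F)=1/A$ by symmetry.

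Put $y=T\theta^2/H$. The likelihood ratios satisfy

$$\mathbb E_{P_0}\Big(\frac{dP}{dP_0}\Big)^2=\Big(1+\frac{\theta^2}{H}\Big)^T\le e^y,\qquad \mathbb E_{P}\Big(\frac{dP_0}{dP}\Big)^2=\Big(1+\frac{\theta^2}{H(1-\theta^2)}\Big)^T\le e^{2y}.$$

By Cauchy–Schwarz, $(1-p)^2\le P(F)^2\le e^y/A$. Hence $y\ge\frac12\log A\ge\frac13$.

Likewise, $\frac14\le P_0(F^c)^2\le e^{2y}P(F^c)$. This holds at every copy, so (3) gives $\log(S/p)\le2y+\log24$. Together, $\log(SA/p)\le14y$. ∎

*Proof of the lower bound in Theorem 1.* Proposition 1 supplies the second term. Put $\bar\delta=\delta+\epsilon/H$. If $\bar\delta>\epsilon/2$, the first term is at most twice the second and we are done.

Otherwise, take $q=\epsilon/(H\bar\delta)\in[2/H,1]$, so that $\Delta/q=4\bar\delta$. Use $S-2$ copies of $x$ in $\mathcal M_q$. At each copy, every potential within $\delta$ of $V^*$ meets the conditions of Theorem 3 with $K=6\bar\delta$ and $\beta=912\bar\delta/H\le1/2$. Set

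$$y=4qT\beta^2=4\cdot912^2\,\frac{T\epsilon\bar\delta}{H^3}.$$

By (3), success requires $f(y)\le2p<3/32$, so $y>1/4$. It also requires $e^{-y}/144\le12p/S$. Hence $\log(S/p)\le y+\log1728\le31y$, which gives the first term. ∎

### 5.3 Finite Horizons

The same weakness of $V^*$ appears in the finite-horizon reshaped problems studied in [2], once the model is estimated. Consider a planner that builds the empirical model from $T$ samples per pair. In each state, it plays an optimal first action of the $h$-step reshaped problem. Equivalently, it performs $h$ empirical VI backups starting from $\phi$.

**Proposition 2 (Sampled VI).** *With $\phi=V^*$, for every $h\ge1$ there is an MDP with $h+2$ states on which the planner's policy fails to be $\epsilon$-optimal with probability at least $3/32$ whenever*

$$T\le\frac{\gamma^{2h}H^4}{256\epsilon^2}.$$

*With $\phi=V^*+\Lambda(V^*)^2$, it suffices on every MDP to take $h=1$ and $T=O(H^3\epsilon^{-2}\log(SA/p))$.*

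*Proof.* At a state $x$, let *wait* be a self-loop with reward $-\Delta$. Let the other action pass through $h-1$ single-action states and, on its $h$-th transition, reach $u$ or $d$ with equal probability. These $h$ transitions have reward zero. Then $V^*$ vanishes outside $\{u,d\}$, and waiting forever loses $4\epsilon$.

The value at $x$ remains zero for $h-1$ backups. Backup $h$ compares $-\Delta$ with $\gamma^h\bar\sigma H/2$, where $\bar\sigma$ is the mean of $T$ uniform signs. Apply Lemma 2 with $\beta=8\epsilon/(\gamma^hH^2)$, noting that $T\beta^2\le1/4$.

The second claim follows from Appendix A.1 with the bootstrapping term omitted. ∎

## 6 Abstractions for PBRS

An abstraction maps states to abstract states through an aggregation function $\alpha$. The potentials it induces are constant on the cells of $\alpha$. Define the *resolution* of $\alpha$ as the largest difference in $V^*$ between two states of the same cell.

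**Theorem 4 (Resolution Threshold).** *Consider synchronous Q-learning, and let $\ell=\log(H^2/\epsilon)$.*

*(a) Suppose $\alpha$ has resolution at most $\epsilon/(32H)$. Then some potential that is constant on its cells and within $\epsilon$ of $V^*$ succeeds with probability $1-p$ using $T=O(H^3\epsilon^{-2}\log(SA/p))$.*

*(b) Suppose $12\ell\le H$. There are an MDP with $O(\ell)$ states and an aggregation of resolution at most $24\ell\epsilon/H$ with the following property. For every potential that is constant on its cells and within $H/4$ of $V^*$, and every schedule with $T\le H^4/(384\epsilon)^2$, the output fails to be $\epsilon$-optimal with probability at least $3/32$.*

The proof is in Appendix A.4. By part (a), $O(H^2/\epsilon)$ abstract states always suffice, whatever the size of the task. Part (b) rests on a conflict: correcting a coarse potential takes a large total step size, and a large total step size erases the curvature.

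The next result replaces knowledge of $V^*$ by the solution of an abstract MDP $\mathcal M_\alpha$, as in [2, 5]. We assume that $\mathcal M_\alpha$ has discount $\gamma$ and rewards $r_\alpha\in[0,1]$.

**Corollary 1 (Curving an Abstract Value Function).** *Let $U=V^*_{\mathcal M_\alpha}\circ\alpha$. Suppose that for each state $s$ there are an action $a$ and an optimal abstract action $\bar a$ at $\alpha(s)$ such that*

$$r(s,a)\ge r_\alpha(\alpha(s),\bar a)-\frac\nu2,\qquad \omega^2:=\sum_z\Big(\sqrt{P(z)}-\sqrt{\bar P(z)}\Big)^2\le\frac{\nu^2}{10H}.$$

*Here $P$ is the law of $\alpha(s')$ after $(s,a)$, and $\bar P$ is the abstract transition law of $(\alpha(s),\bar a)$. Then Theorem 2 applies with $\lambda=\Lambda$.*

*Proof.* The variable $X$ is a function of $\alpha(s')$, and the abstract Bellman equation gives $\mathbb E_{\bar P}X\ge-\nu/2$. Write $\bar P-P=2\sqrt P(\sqrt{\bar P}-\sqrt P)+(\sqrt{\bar P}-\sqrt P)^2$. By Cauchy–Schwarz and $H\le1/\Lambda$,

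$$\mathbb E_{\bar P}X-m\le2\omega\sqrt v+\omega^2H\le\frac{\Lambda v}{4}+\frac{5\omega^2}{\Lambda}\le\frac{\Lambda v}{4}+\frac\nu2 .$$

This gives (1). ∎

The learner then reaches the value predicted by the abstraction, up to $\epsilon$. It does not need to know which action implements which abstract action.

## 7 Related Works

Ng et al. [10] introduced PBRS and singled out $V^*$ as a potential. Wiewiora [15] proved its equivalence with initialization. The VI result of Canonaco et al. [2] concerns exact backups and is consistent with ours; Theorem 1 and Proposition 2 show that its preference for accuracy does not carry over to sampled backups. Positive guarantees for other algorithms supplied with value estimates appear in [4, 6, 7].

Müller and Kudenko [9] are closest in spirit. They observe experimentally that the performance of $\phi=V^*$ depends on the initial Q-values. They propose shifted potentials, and use exponentiated ones, to give early updates the signs needed for exploration. Our constant $-\epsilon/4$ plays a similar role for asynchronous updates. They prove no sample complexity bounds, and the obstruction in Theorem 3 survives every shift.

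Li et al. [8] show that synchronous Q-learning needs $\tilde\Theta(H^4/\epsilon^2)$ samples per pair to estimate $Q^*$. Their lower bound concerns value estimation from a zero initialization, with constant or rescaled linear step sizes. Ours concerns the returned policy, allows every schedule, and holds for a whole neighbourhood of initializations around $V^*$.

The rate $H^3/\epsilon^2$ goes back to Azar et al. [1]. Zurek and Chen [16] show that $\Theta(H^3\epsilon^{-2}\log(SA/p))$ samples per pair is the minimax rate under non-adaptive sampling. Proposition 1 adds a symmetry argument to the standard lower bound, because our potential may depend on the MDP. Model-free methods reach this rate, up to logarithms, by changing the algorithm [3, 11, 14]. Theorem 2 keeps the Q-learning update and uses prior knowledge instead.

Lemma 1 is a pointwise form of the algebra behind the law of total variance for MDPs [1, 13]. Chen et al. [3] use a quadratic expression in a value estimate to bound accumulated variance and certify a policy. Here the quadratic is the potential itself, and we prove that its curvature is necessary. Using a self-loop to amplify a one-step error is classical [12], and Proposition 2 uses a sampled analogue of the corridor in [3, Example 1].

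## 8 Conclusions and Future Work

For synchronous Q-learning, closeness to $V^*$ is the wrong measure of a potential's quality. A convex distortion of size $\epsilon$ saves a factor of $H$ in the worst case. A distortion of that order is necessary, and no potential saves more.

These results concern estimation in tabular problems, and do not measure the help a potential may give to exploration. The Q-learning lower bounds also assume step sizes that are shared by all pairs and do not depend on the data. Whether the same trade-off governs adaptive step sizes, online regret or function approximation remains open.

## A Proofs

### A.1 Proof of Theorem 2

Call a pair *bad* if $m<-2\Lambda v-11\nu$. We show that greedy policies avoid bad pairs, and then that this suffices.

**Step 1: concentration.** For a fixed pair, put $b=1+2\lambda U(s)\in[1,2]$ and $Z=bX+\lambda X^2$. Since $\lambda H\le\nu\le1/32$,

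$$Z^2\le(1+3\nu)^2X^2\le2X^2 .$$

For $|\theta|\le\Lambda/2$ we have $|\theta Z|\le1$. The inequality $e^z\le1+z+z^2$ on $[-1,1]$ therefore gives

$$\log\mathbb E e^{\theta Z}\le\theta(bm+\lambda v)+2\theta^2v .$$

For the pair $(s,a_s)$, take $\theta_1=(\lambda+\nu/H^2)/4\le\Lambda/2$. By (1) and $v\le H^2$,

$$\log\mathbb E e^{-\theta_1Z}\le\theta_1\Big(\frac{\lambda v}2+2\nu-\lambda v+\frac{\lambda v}2+\frac\nu2\Big)\le3\nu\theta_1 .$$

For a bad pair, take $\theta_2=\Lambda/4$. Since $m<0$, we have $bm\le m$, and so

$$\log\mathbb E e^{\theta_2Z}\le\theta_2\Big(m+\frac32\Lambda v\Big)\le-11\nu\theta_2 .$$

Attach to each pair an i.i.d. sequence of successors, of which its $i$-th update uses the $i$-th. This represents any update order. Let $Z_i$ be the corresponding values of $Z$. In the two cases above, respectively,

$$\exp\Big(-\theta_1\sum_{i\le n}(Z_i+3\nu)\Big)\qquad\text{and}\qquad\exp\Big(\theta_2\sum_{i\le n}(Z_i+11\nu)\Big)$$

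are nonnegative supermartingales starting at one. By Ville's inequality, such a process ever exceeds $1/p'$ with probability at most $p'$.

Take $p'=p/(2S)$ in the first case and $p'=p/(2SA)$ in the second. By (2) and a union bound, with probability at least $1-p$, for all $n\ge T$,

$$\sum_{i\le n}Z_i\ge-4\nu n\ \text{ at every }(s,a_s),\qquad \sum_{i\le n}Z_i\le-10\nu n\ \text{ at every bad pair}. \tag{4}$$

**Step 2: the signs of the Q-values.** By Lemma 1, the reshaped reward is $r'=Z+\lambda\xi+8\nu$, where $\lambda\xi\in[-2\nu,\nu]$. In particular, $|r'|\le3H$.

While $\|Q'\|_\infty\le\nu/2$, the bootstrapping term $\gamma\max_{a'}Q'(s',a')-Q'(s,a)$ lies in $[-\nu,\nu]$, and an update changes an entry by at most $4H\eta$. Since $4H\eta\bar T\le\nu/2$, induction shows that $\|Q'\|_\infty\le\nu/2$ as long as no pair has had more than $\bar T$ updates.

The $i$-th update of a pair therefore adds an amount between $\eta(Z_i+5\nu)$ and $\eta(Z_i+10\nu)$. Once all pairs have had $T$ updates, (4) gives $Q'(s,a_s)>0$ at every state and $Q'\le0$ at every bad pair. No greedy policy uses a bad pair.

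**Step 3: the value of the policy.** Let $\pi$ avoid bad pairs, and consider the auxiliary potential $\psi=U+4\Lambda U^2$. We have $1\le1+8\Lambda U(s)\le2$. By Lemma 1, the expected $\psi$-reshaped reward of every action used by $\pi$ is at least

$$2(-2\Lambda v-11\nu)+4\Lambda v-8\nu=-30\nu .$$

Hence $V^\pi-\psi\ge-30\nu H\ge-\epsilon$. Since $\psi\ge U$, the theorem follows. ∎

### A.2 Proof of Lemma 2

By symmetry we may assume $c_j\ge0$, and we discard the zero entries. Put $y=n\beta^2$ and $L=\sum_jc_j\sigma_j$. Then $\mathbb EL^4\le3(\mathbb EL^2)^2$ and $\beta^2\|c\|_1^2\le y\,\mathbb EL^2$. For $y<1$, the Paley–Zygmund inequality gives

$$\Pr\{L^2>y\,\mathbb EL^2\}\ge(1-y)^2/3 .$$

As $L$ is symmetric, the event $F=\{L>\beta\|c\|_1\}$ has probability at least $(1-y)_+^2/6$.

For the other bound, let $P_\beta$ make the signs independent with mean $\beta$. Under $P_\beta$, the variable $\sigma_j-\beta$ has variance $1-\beta^2$ and fourth moment

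$$(1-\beta^2)(1+3\beta^2)\le3(1-\beta^2)^2 .$$

So $N=L-\beta\|c\|_1$ is centred and satisfies $\mathbb E_\beta N^4\le3(\mathbb E_\beta N^2)^2$. Hölder's inequality then gives $(\mathbb E_\beta|N|)^2\ge\mathbb E_\beta N^2/3$. Also,

$$\tfrac14(\mathbb E_\beta|N|)^2=(\mathbb E_\beta N_+)^2\le P_\beta(F)\,\mathbb E_\beta N^2 .$$

Thus $P_\beta(F)\ge1/12$. Cauchy–Schwarz applied to the likelihood ratio gives $P_\beta(F)^2\le(1+\beta^2)^n\Pr(F)$. Hence $\Pr(F)\ge e^{-y}/144$. ∎

### A.3 Proof of Theorem 3

We follow the unshaped table $Q=Q'+\phi$. Shift $\phi$ so that $\phi(u)=-\phi(d)$. Then $\phi(x)\ge-K$ and $Q_t(u)=-Q_t(d)=g_t$, where

$$g_t=(1-\eta_t/H)g_{t-1}+(\eta_t/H)(H/2).$$

Since $g_0\ge H/4$, we have $g_t\ge H/4$ for all $t$.

Let $B_t\sim\mathrm{Bernoulli}(q)$ indicate that the gamble leaves $x$ in iteration $t$. Let the independent uniform sign $\sigma_t$ select $u$ or $d$. Write $G_t$ and $W_t$ for the entries of *gamble* and *wait*, and put $V_t=\max\{G_t,W_t\}$. Then

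$$
\begin{aligned}
G_t&=(1-\eta_t)G_{t-1}+\eta_t\big(-\Delta+\gamma(1-B_t)V_{t-1}+\gamma B_t\sigma_tg_{t-1}\big),\\
W_t&=(1-\eta_t)W_{t-1}+\eta_t\big(-\Delta+\gamma V_{t-1}\big).
\end{aligned}
$$

Define

$$R_t=\prod_{i=t+1}^T(1-\eta_i),\qquad w_t=\eta_tR_t=R_t-R_{t-1},\qquad M_j=\sum_{t>j}w_tB_t,\qquad M=M_0 .$$

Since $G_0=W_0$, subtracting the two recursions gives

$$G_T-W_T=\gamma\sum_tw_tB_t(\sigma_tg_{t-1}-V_{t-1}). \tag{5}$$

If $M=0$, the actions tie and *wait* is returned with probability $1/2$. In Steps 1 and 2, we condition on a sequence $B$ with $M>0$.

**Step 1: removing the maximum.** Put $\chi_t=1-\eta_t+\gamma\eta_t(1-B_t)$, which lies in $[0,1-\eta_tB_t]$. Define

$$Y_0=-K,\qquad Y_t=\chi_tY_{t-1}+\eta_t(-\Delta+\gamma B_t\sigma_tg_{t-1}).$$

By induction, $V_t\ge G_t\ge Y_t$. Solving the recursion gives

$$Y_t=-z_t+\gamma\sum_{j\le t}\eta_jB_j\sigma_jg_{j-1}\prod_{i=j+1}^t\chi_i,$$

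where $z_0=K$ and $z_t=\chi_tz_{t-1}+\eta_t\Delta$. Substituting into (5) yields

$$\frac{G_T-W_T}{\gamma}\le\mu+\sum_jc_j\sigma_j, \tag{6}$$

where

$$\mu=\sum_tw_tB_tz_{t-1},\qquad c_j=\eta_jB_jg_{j-1}\Big(R_j-\gamma\sum_{t>j}w_tB_t\prod_{i=j+1}^{t-1}\chi_i\Big).$$

Neither $\mu$ nor $c$ depends on the signs.

**Step 2: recent noise cannot cancel.** We have $c_j\ge\eta_jB_jg_{j-1}(R_j-M_j)$ and $R_j\ge\sum_{t\le j}w_t\ge M-M_j$.

Let $j_0\ge1$ be the first index with $M_{j_0}\le M/3$. For $j\ge j_0$ we have $R_j\ge2M/3\ge2M_j$, and so $c_j\ge Hw_jB_j/8$. Summing over these indices,

$$\|c\|_1\ge\frac H8M_{j_0-1}\ge\frac{HM}{24}. \tag{7}$$

**Step 3: bounding the drift.** Define $\zeta_0=0$ and $\zeta_t=(1-\eta_tB_t)\zeta_{t-1}+\eta_t$. By induction, $z_t\le K+\Delta\zeta_t$. Therefore

$$\mu\le M(K+\Delta\bar\zeta),\qquad\text{where }\bar\zeta=\frac1M\sum_tw_tB_t\zeta_{t-1}. \tag{8}$$

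Set $\bar\zeta=0$ when $M=0$. We claim that $\mathbb E\bar\zeta\le2/q$, where the expectation is over $B$.

Give every index with $w_t>0$ an independent exponential clock of rate $w_t$, and list these indices in the order in which their clocks ring. This list is independent of $B$. Let $J$ be the first listed index with $B_J=1$, if there is one. Given $B$ with $M>0$, we have $J=t$ with probability $w_tB_t/M$. Thus

$$\mathbb E\bar\zeta=\mathbb E\big[\zeta_{J-1}\mathbf 1\{J\text{ exists}\}\big].$$

Fix the list, and condition on $J$ being its $k$-th element, which has probability $q(1-q)^{k-1}$. This fixes $B_J=1$ and forces $k-1$ other variables $B_t$ to be zero. The remaining ones are still independent $\mathrm{Bernoulli}(q)$.

Let $e_t$ be the conditional mean of $\zeta_t$, for $t<J$. At a forced zero, $e_t\le e_{t-1}+1$. At any other index,

$$e_t=(1-q\eta_t)e_{t-1}+\eta_t\le\max\{e_{t-1},1/q\}.$$

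So $e_{J-1}\le1/q+k-1$, and

$$\mathbb E\bar\zeta\le\sum_{k\ge1}q(1-q)^{k-1}\Big(\frac1q+k-1\Big)\le\frac2q .$$

**Step 4: conclusion.** By Markov's inequality, with probability at least $1/2$ we have both $\bar\zeta\le8/q$ and $\sum_tB_t\le4qT$. Fix such a sequence $B$.

If $M=0$, *wait* is returned with probability $1/2\ge f(4qT\beta^2)$. Otherwise, (7) and (8) give $\mu\le\beta\|c\|_1$, and $c$ has at most $4qT$ nonzero entries. Apply Lemma 2 to $-c$. By (6), $G_T<W_T$ with conditional probability at least $f(4qT\beta^2)$. ∎

### A.4 Proof of Theorem 4

**Part (a).** Let $U(s)$ be the maximum of $V^*$ on the cell of $s$. Then $V^*\le U\le V^*+\nu$, so every optimal action has $m\ge-\nu$. Apply Theorem 2 with $\lambda=\Lambda$. Its potential is constant on cells and within $\nu+\epsilon/32+\epsilon/4\le\epsilon$ of $V^*$. Its policy satisfies $V^\pi\ge U-\epsilon\ge V^*-\epsilon$.

**Part (b).** Put $k=\lceil2e\ell\rceil$. Since $\ell\ge\log2000$, we have $k+1\le6\ell\le H/2$. The MDP is the disjoint union of $\mathcal M_1$ and the following deterministic chain.

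- At $y_0$, *wait* is a self-loop with reward zero, and *go* moves to $y_1$ with reward $-\Delta$.
- For $1\le i<k$, the only action at $y_i$ moves to $y_{i+1}$ with reward zero.
- The state $y_k$ is absorbing, with one action of reward $\Delta$.

Going from $y_0$ has value $\gamma^kH\Delta-\Delta\ge(H-k-1)\Delta\ge2\epsilon$, whereas waiting forever has value zero. All optimal values on the chain lie in $[(H-k-1)\Delta,H\Delta]$.

Let $\alpha$ merge the chain and keep the other three states separate. Its resolution is at most $(k+1)\Delta\le24\ell\epsilon/H$. Write $\tau_t=\sum_{i\le t}\eta_i$ and $\tau=\tau_T$.

*Case 1: $\tau<2\ell$.* The chain evolves separately from $\mathcal M_1$ and the potential is constant on it, so we may take that constant to be zero. We claim that

$$0\le Q_t(y_{k-j})\le\Delta\frac{\tau_t^{j+1}}{(j+1)!}\qquad(0\le j<k).$$

For $j=0$, iteration $t$ adds at most $\eta_t\Delta$. For $j\ge1$, by induction it adds at most $\eta_t\Delta\tau_{t-1}^j/j!$. These increments form a lower Riemann sum for the claimed bound.

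Hence $Q_t(y_1)\le\Delta(e\tau/k)^k<\Delta$ at all times. Every update target of *go* is therefore negative, while the entry of *wait* stays at zero. The output waits at $y_0$ with probability one.

*Case 2: $\tau\ge2\ell$.* On $\mathcal M_1$, the assumption $\|\phi-V^*\|_\infty\le H/4$ gives $\phi(u)-\phi(d)\ge H/2$ and $\kappa(\phi)\le H$. Inequalities (6) and (7) did not use the restriction on $\beta$ in Theorem 3, so they hold with $K=H$.

Here $B_t=1$ for all $t$. Thus $M\ge1-e^{-\tau}\ge1/2$ and $z_t\le H\prod_{i\le t}(1-\eta_i)+\Delta$. It follows that

$$\mu\le H\sum_t\eta_t\prod_{i\ne t}(1-\eta_i)+\Delta M\le H\tau e^{1-\tau}+\Delta M .$$

Since $\tau e^{1-\tau}\le2e^{-\tau/2}\le2\epsilon/H^2$, the first term is at most $\Delta/2\le\Delta M$. By (7),

$$\mu\le2\Delta M\le\beta\|c\|_1,\qquad\text{where }\beta=\frac{192\epsilon}{H^2}\le\frac12 .$$

The assumption on $T$ says that $T\beta^2\le1/4$. By (6) and Lemma 2, the output waits at $x$ with probability at least $f(1/4)=3/32$. ∎
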